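# TRUNCATED STATISTICS WITH AN OPTIMAL NUMBER OF ORACLE CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider learning a $k$-parameter exponential family from samples that are observed only when they fall in a survival set $S$ of mass at least $\alpha$, given a membership oracle for $S$. When the untruncated likelihood is smooth and strongly convex, Karatapanis, Kontonis and Tzamos (2025) reach KL error $\epsilon$ with $\widetilde O(k/(\alpha\epsilon^2))$ membership queries. We give a polynomial-time algorithm that makes $O(k/(\alpha\epsilon))$ queries, with no logarithmic factors, and we prove a matching lower bound. The number of samples also drops by a factor of about $1/\epsilon$. The query bound holds for every exponential family, regardless of its curvature or the size of its sufficient statistic. An overhead polynomial in $\log\log(1/(\alpha\epsilon))$ removes the need to know $\alpha$.

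## 1 INTRODUCTION

Data are truncated when only the part of a population lying in some set $S\subseteq\mathbb R^d$ can be observed. The problem goes back to Galton, Pearson and Fisher. Its algorithmic study in high dimensions began with Daskalakis et al. (2018), who learned truncated Gaussians using a membership oracle for $S$. Lee et al. (2023) extended their method to log-concave exponential families. Karatapanis et al. (2025) then made the number of oracle calls polynomial in the inverse mass of $S$.

**The learning problem** Let $p_\theta(x)=\exp(\theta^\top T(x)-A(\theta))$, with $\theta\in\mathbb R^k$, be densities with respect to a base measure $\nu$. Write $p^S_\theta=p_\theta\mathbb 1_S/p_\theta(S)$. The learner can evaluate $T$, $A$ and $\nabla A$, and can sample from any untruncated $p_\theta$. It receives samples from $p^S_{\theta^*}$, where $p_{\theta^*}(S)\ge\alpha$, and it may query $\mathbb 1_S(x)$ at any point. It must output $\hat\theta$ such that $p^S_{\hat\theta}$ is close to $p^S_{\theta^*}$. We measure the error by KL divergence or by the squared Hellinger distance $d_H^2(p,q)=1-\int\sqrt{pq}$. Recall that $2d_H^2\le \mathrm{KL}$.

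> *How many membership queries does this task require, as a function of $k$, $\alpha$ and $\epsilon$? Can an efficient algorithm attain that number for every exponential family?*

We show that the answer is $\Theta(k/(\alpha\epsilon))$ and that it is attained in polynomial time.

### 1.1 OUR CONTRIBUTIONS

Throughout, $\ell=\log(e/\alpha)$, $\epsilon\le1/3$, and $O(\cdot)$ hides only absolute constants, which we do not optimize. We begin in the setting of Karatapanis et al. (2025).

**Definition 1.1** (Well-conditioned families). *A family is $\kappa$-conditioned if its natural parameter space is open and $\lambda I\preceq\mathbf{Cov}_{p_\theta}[T]\preceq LI$ throughout it, where $\kappa=L/\lambda$.*

**Theorem 1.2** (Main result). *For every $\kappa$-conditioned family there is an algorithm that uses*

$$O\Big(\frac{\kappa k\ell}{\epsilon}\log\frac{\kappa\ell}{\epsilon}\Big)\ \text{samples}\qquad\text{and}\qquad O\Big(\frac{k}{\alpha\epsilon}\Big)\ \text{membership queries},$$

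*runs in time $\mathrm{poly}(k,\kappa,1/\alpha,1/\epsilon)$, and with probability at least 99% outputs $\hat\theta$ with $\mathrm{KL}(p^S_{\theta^*}\|p^S_{\hat\theta})\le\epsilon$. For the guarantee $d_H^2(p^S_{\theta^*},p^S_{\hat\theta})\le\epsilon$, it suffices to use $O\big(\frac k\epsilon\log(2\kappa\log\frac1{\alpha\epsilon})\big)$ samples.*

Even without truncation, $\Omega(k/\epsilon)$ samples are needed to estimate a Gaussian mean. The next theorem shows that the query bound is optimal.

**Theorem 1.3** (Lower bound). *There is $c_0>0$ such that the following holds for $k\ge1$, $\alpha\le1/30$ and $\epsilon\le c_0$. Suppose an algorithm uses $n$ samples and at most $Q$ adaptive queries, and achieves $d_H^2(p^S_{\theta^*},p^S_{\hat\theta})\le\epsilon$ with probability 90% whenever $p_{\theta^*}(S)\ge\alpha$.*

*(a) For the family $\mathcal N(\theta,I_k)$, which has $\kappa=1$, we have $\alpha Q+ne^{-c_0/\epsilon}\ge c_0k/\epsilon$.*

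*(b) There is a $k$-parameter family for which $Q\ge c_0k/(\alpha\epsilon)$, however large $n$ is.*

Theorem 1.2 follows from a result that assumes nothing about curvature or about the data. Let $\Theta$ be any convex body in the interior of the natural parameter space. For $\hat m\in\mathbb R^k$, usually the sample mean of $T$, define the untruncated and truncated negative log-likelihoods

$$\mathcal L(\theta)=A(\theta)-\theta^\top\hat m,\qquad \mathcal L_S(\theta)=\mathcal L(\theta)+\log p_\theta(S).$$

**Theorem 1.4** (Arbitrary families and data). *For every exponential family, every $\Theta$ and $\hat m$, and every $S$ with $\nu(S)>0$, each of the following can be achieved in polynomial time with probability at least 99.5%.*

*(a) Given $\alpha$ and $\epsilon$, use $O(k/(\alpha\epsilon))$ queries to find $\hat\theta\in\Theta$ with*
$$\mathcal L_S(\hat\theta)\le\mathcal L_S(\theta)+\epsilon\quad\text{for all }\theta\in\Theta\text{ with }p_\theta(S)\ge\alpha.$$

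*(b) Given only $\mu\in(0,1]$, use $O\big(\frac k\mu(\log\log\frac{16}\mu)^2\big)$ queries to find $\hat\theta\in\Theta$ with*
$$\mathcal L_S(\hat\theta)\le\mathcal L_S(\theta)+\frac{2\mu}{p_\theta(S)}\quad\text{for all }\theta\in\Theta.$$

The family affects only the number of samples and the running time. Let $q=p^S_{\theta^*}$ and $m=\mathbf E_q[T]$. We say that $\Theta\ni\theta^*$ has *scale* $D\ge2$ if

$$\mathbf E_q\exp\big(|(\theta-\theta^*)^\top(T-m)|/D\big)\le2\quad\text{for all }\theta\in\Theta.$$

Every $\Theta$ as above has a finite scale.

**Corollary 1.5** (Learning without curvature). *If $\theta^*\in\Theta$ and $\Theta$ has scale $D$, then $O(k/(\alpha\epsilon))$ queries suffice to achieve, with probability at least 99%,*

- *$d_H^2\le\epsilon$ from $O\big(\frac k\epsilon\log(D\log\frac1\epsilon)\big)$ samples;*
- *$\mathrm{KL}\le\epsilon$ from $O\big(\frac{kD}\epsilon\log\frac D\epsilon\big)$ samples.*

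Karatapanis et al. (2025) state their theorem for a *$\beta$-truncated sample oracle*. This oracle returns a draw from $p^S_\theta$, but it may be called only when $p_\theta(S)\ge\beta$. We improve their theorem in this form too.

**Theorem 1.6** (Truncated sample oracle). *The KL guarantee of Theorem 1.2 can be obtained with the same sample bound, no membership queries, and $O\big(\frac{k\ell^2}{\epsilon}\log(2\ell)\log\frac\ell\epsilon\big)$ calls to an $e^{-5}\alpha$-truncated sample oracle, in time $\mathrm{poly}(k,\kappa,\ell,1/\epsilon)$.*

### 1.2 OUR TECHNICAL CONTRIBUTION

Truncation can destroy strong convexity, and the usual analysis of stochastic gradient descent then gives $1/\epsilon^2$ steps. We instead minimize the exponentiated objective

$$e^{\mathcal L_S(\theta)}=\int_Se^{\theta^\top(T(x)-\hat m)}\,d\nu(x).$$

One membership query gives an unbiased estimate of this whole function of $\theta$. We feed these estimates to exponential weights, which maintains a log-concave distribution over parameters. Three ideas make the resulting bound tight.

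- The estimates can have arbitrarily large variance. An inequality for log-concave random variables shows that the progress of exponential weights still covers the loss of an *average* of constantly many draws from its distribution.
- Giving round $t$ weight $t$ leaves only differences of entropies in the regret bound. Convexity bounds these by $O(k)$ on average, whatever the size of the domain.
- A noisy doubling search finds the right domain with $O(k/\alpha)$ queries.

### 1.3 RELATED WORK

The parameter recovery results of Daskalakis et al. (2018) and Lee et al. (2023), and the corollaries of Karatapanis et al. (2025), rely on anti-concentration. They need Gaussian or log-concave densities with polynomial statistics, and their query bounds contain factors $\mathrm{poly}(1/\alpha)$ or larger. Other works dispense with the oracle by restricting both the family and the set (Kontonis et al., 2019; Lee et al., 2024; Liu et al., 2026; Vári-Kakas & Wiedmer, 2026). Chauhan & Panageas (2026) exploit the local structure of $S$ on the hypercube. None of these results covers arbitrary families together with arbitrary sets.

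Several of our tools are known. Estimating a partition function by importance sampling is the basis of Monte Carlo maximum likelihood (Geyer & Thompson, 1992). Continuous exponential weights appear in Cover (1991) and Hazan et al. (2007), and Kalai & Vempala (2002) implement them by log-concave sampling. Combining exponential weights with estimated losses is standard for bandits (Auer et al., 2002; Bubeck et al., 2017). Logarithmic factors have been removed before by linearly growing weights (Lacoste-Julien et al., 2012) and by localizing entropy terms (Catoni, 2007). Our lower bound builds on the idea of hiding a parameter behind a random set, which Daskalakis et al. (2018) used against learners with no oracle.

#### 1.3.1 COMPARISON TO KARATAPANIS ET AL. (2025)

We take from their work the idea of optimizing over growing sublevel sets of $\mathcal L$. The comparisons below treat $\kappa$ as a constant, as they do.

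**Oracle calls:** They make $\widetilde O(k\ell^2/\epsilon^2)$ calls to a truncated sample oracle, and hence $\widetilde O(k\ell^2/(\alpha\epsilon^2))$ membership queries by rejection sampling. Our bounds are $\widetilde O(k\ell^2/\epsilon)$ and $O(k/(\alpha\epsilon))$.

**Samples:** Their bound is $\widetilde O(k\ell/\epsilon^2)$ and ours is $\widetilde O(k\ell/\epsilon)$. In Hellinger distance our dependence on $1/\alpha$ is doubly logarithmic. We do not claim that these logarithmic factors are optimal.

**Assumptions:** Their analysis needs Definition 1.1, data from the model, and a known $\alpha$. Theorem 1.4(a) drops the first two requirements, and Theorem 1.4(b) drops all three. Like their main theorem, our guarantees concern the truncated density.

## 2 PRELIMINARIES

We call an event *likely* if it has probability at least $1-\delta_0$, where $\delta_0=10^{-4}$. Each proof uses fewer than fifty such events.

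Let $H(\pi)$ denote differential entropy. For a continuous function $V$ on a convex body $K$, the Gibbs variational principle says that

$$-\log\int_Ke^{-V}=\min_\pi\{\mathbf E_\pi V-H(\pi)\},$$

with the minimum attained at $\pi\propto e^{-V}$. Affine images of log-concave random vectors are log-concave.

**Fact 2.1** (Lovász & Vempala, 2007, Section 5). *Let $U$ be a real log-concave random variable with mean $0$ and variance $\sigma^2>0$. Then $\Pr[U\ge0]$ and $\Pr[U\le0]$ are at least $1/e$, the density of $U$ is at most $1/\sigma$, and $\Pr[|U|>s\sigma]\le e^{1-s}$. In particular, $\Pr[U\ge\sigma/8]\ge0.24$.*

**Observation 2.2** (Doubling). *Let $\Delta$ be a continuous convex function with minimum $0$ on a convex body $K\subset\mathbb R^k$. For $0<a\le a'$,*
$$\int_Ke^{-a\Delta}\le(a'/a)^k\int_Ke^{-a'\Delta}.$$

*Proof.* Restrict the second integral to the copy of $K$ shrunk by the factor $a/a'$ about a minimizer. Then change variables and use convexity. $\square$

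Running times count real arithmetic operations and oracle calls. In Theorem 1.4, the polynomial also depends on the logarithms of the radii and norms involved, as specified in Appendix B. The times in Theorems 1.2 and 1.6 exclude one untruncated likelihood fit, which is a $\kappa$-conditioned convex problem not involving $S$.

### 2.1 TRUNCATED LIKELIHOODS AND PROBES

Put $Z=e^{\mathcal L}$ and $Z_S=e^{\mathcal L_S}=Z\cdot p_\theta(S)$. The functions $\mathcal L,\mathcal L_S,Z,Z_S$ are convex and continuous on $\Theta$. Without any queries, we compute $\theta_0\in\Theta$ with $Z(\theta_0)\le2\min_\Theta Z$, and we set $M_0=2Z(\theta_0)$. For a *level* $M\ge M_0$, define

$$K_M=\{\theta\in\Theta:Z(\theta)\le M\},\qquad f_\theta(x)=\frac1Me^{\theta^\top(T(x)-\hat m)}.$$

Then $K_M$ is a convex body, and $\int f_\theta\,d\nu=Z(\theta)/M\le1$ for $\theta\in K_M$.

Let $w:\mathbb R^d\to[0,1]$ be a function that can be evaluated with one query, such as $w=\mathbb 1_S$. A **probe** at $\theta\in K_M$ draws $x\sim p_\theta$. It returns $x$ with probability $w(x)Z(\theta)/M$ and returns nothing otherwise. A probe costs one query, and it returns $x$ with sub-probability density $wf_\theta$. Its success probability is the convex function

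$$\Phi(\theta)=\int wf_\theta\,d\nu.$$

For $w=\mathbb 1_S$ we have $\Phi=Z_S/M$.

## 3 LEARNING TRUNCATED DENSITIES

**Roadmap to the Proof:**

1. **Statistics.** Section 3.1 finds a domain $\Theta$ and reduces learning to approximately minimizing $\mathcal L_S$.
2. **Optimization.** Sections 3.2 and 3.3 show that $N$ probes minimize $\Phi$ on $K_M$ to expected error $O(k/N)$.
3. **Choice of level.** Section 3.4 finds a level $M$ at which error $\alpha\epsilon$ in $\Phi$ means error $O(\epsilon)$ in $\mathcal L_S$.

### 3.1 INITIALIZATION AND SAMPLE SIZE

**Lemma 3.1** (Initialization). *For a $\kappa$-conditioned family, $k$ samples and no queries yield a ball $\Theta$ of radius $O(\sqrt{L\ell}/\lambda)$ that likely contains $\theta^*$ and has scale $O(\kappa\ell)$.*

*Proof.* The Hessian bound makes $A$ bounded on bounded subsets of its open domain. By Fatou's lemma the domain is also closed, so it is $\mathbb R^k$.

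Fix a unit vector $v$, and let $X=v^\top(T-\nabla A(\theta^*))$ and $t=\sqrt{\ell/L}$. Smoothness gives $\mathbf E_{p_{\theta^*}}e^{\pm tX}\le e^{\ell/2}$. Since $q\le p_{\theta^*}/\alpha$, we get $\mathbf E_qe^{t|X|}\le e^{3\ell/2}$. Jensen's inequality gives $|\mathbf E_qX|\le\frac32\sqrt{L\ell}$, and so $\mathbf E_qe^{t|X-\mathbf E_qX|}\le e^{3\ell}$. A second application gives

$$\mathbf E_q\exp\Big(\frac{|v^\top(T-m)|}{5\sqrt{L\ell}}\Big)\le e^{3/5}<2.\tag{1}$$

In particular, $\mathbf{Cov}_q[T]\preceq50L\ell I$. The mean $m_0$ of $T$ over $k$ samples therefore likely satisfies $\|m_0-\nabla A(\theta^*)\|=O(\sqrt{L\ell})$.

Find $z$ with $\|\nabla A(z)-m_0\|\le\sqrt L$. Strong convexity gives $\|z-\theta^*\|=O(\sqrt{L\ell}/\lambda)$. Take $\Theta$ to be the ball of this radius about $z$. By (1), its scale is $O(\kappa\ell)$. $\square$

**Lemma 3.2** (From likelihood to divergence). *Let $\Theta\ni\theta^*$ have scale $D$, let $\eta\in(0,1]$, and put $b=2D\log(16D/\eta)$. Let $\hat m$ be the mean of $T$ over $n$ fresh samples. For a large enough absolute constant $C$:*

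*(a) If $n\ge Ck\log(b)/\eta$, then with probability at least $1-2\delta_0$ we have $\mathcal L_S\ge\mathcal L_S(\theta^*)-2\eta$ on $\Theta$. On this event, every $\theta\in\Theta$ with $\mathcal L_S(\theta)\le\mathcal L_S(\theta^*)+\eta$ has $d_H^2(q,p^S_\theta)\le5\eta/2$.*

*(b) If $n\ge Ckb/\eta$, then likely every such $\theta$ has $\mathrm{KL}(q\|p^S_\theta)\le8\eta$.*

*Proof.* Write $u=\theta-\theta^*$, $y=\hat m-m$, $X=u^\top(T-m)$ and $\Lambda(u)=\log\mathbf E_qe^X$. Then

$$\mathrm{KL}(q\|p^S_\theta)=\Lambda(u),\qquad\mathcal L_S(\theta)-\mathcal L_S(\theta^*)=\Lambda(u)-u^\top y.$$

Let $\Sigma=\mathbf{Cov}_q[T]$, $\|u\|_\Sigma^2=u^\top\Sigma u$ and $\rho^2=y^\top\Sigma^+y$. Almost surely $y$ lies in the range of $\Sigma$, so $|u^\top y|\le\rho\|u\|_\Sigma$. Also $\mathbf E\rho^2\le k/n$. We first show that

$$\|u\|_\Sigma^2\le b\,(6\Lambda(u)+\eta).\tag{2}$$

We have $\mathbf E\min(X^2,|X|)\le6\Lambda$. For $\Lambda\le1$, this follows from $\min(x^2,|x|)\le3(e^x-1-x)$. For $\Lambda>1$, it follows from $\mathbf E|X|=2\mathbf EX_+\le2\log(1+e^\Lambda)$. Thus the event $|X|\le b$ contributes at most $6b\Lambda$ to $\mathbf EX^2$. Since $x^2\le8D^2e^{|x|/(2D)}$, its complement contributes at most $16D^2e^{-b/(2D)}=D\eta$. This proves (2).

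(b) Likely $\rho^2\le\eta/b$. Then $\Lambda\le\eta+u^\top y\le\eta+\sqrt{\eta(6\Lambda+\eta)}$, which forces $\Lambda\le8\eta$.

(a) Likely $\rho^2\le\eta$. If $u^\top y\ge\Lambda(u)$, then (2) gives $\|u\|_\Sigma\le7b\sqrt\eta$, so only such $u$ matter. Cover this part of $\Theta-\theta^*$ by at most $(1+28b)^k$ compact subsets of it, each of $\|\cdot\|_\Sigma$-diameter at most $\sqrt\eta$. In each subset choose a minimizer $u'$ of $\Lambda$. For every $u$ in that subset,

$$u^\top y-\Lambda(u)\le u'^\top y-\Lambda(u')+\eta.$$

The Chernoff bound gives $\Pr[u'^\top y-\Lambda(u')>\eta]\le e^{-n\eta}$, and a union bound proves the first claim. For the second,

$$\int\sqrt{q\,p^S_\theta}=\exp\Big(\mathcal L_S\big(\tfrac{\theta+\theta^*}2\big)-\tfrac12\mathcal L_S(\theta)-\tfrac12\mathcal L_S(\theta^*)\Big)\ge e^{-5\eta/2}.\qquad\square$$

### 3.2 AN INEQUALITY FOR LOG-CONCAVE VARIABLES

For a random variable $Y\ge0$ and $\beta>0$, let $\mathsf C_\beta(Y)=-\frac1\beta\log\mathbf Ee^{-\beta Y}$. This quantity is monotone in $Y$ and satisfies $\mathsf C_\beta(aY)=a\,\mathsf C_{a\beta}(Y)$. Moreover,

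$$\mathsf C_\beta(Y)\ge\tfrac1\beta\mathbf E(1-e^{-\beta Y})\ge\tfrac12\mathbf E\min(Y,1/\beta)\ge 0.\tag{3}$$

The next lemma takes the place of both smoothness and strong convexity.

**Lemma 3.3.** *There are absolute constants $c\in(0,1/10)$ and $J\in\mathbb N$ such that the following holds. Let $U$ be a bounded log-concave random variable with variance $\sigma^2$, let $Y=e^U$, and let $Y'$ be an independent copy of $Y$.*

*(a) $\mathbf E_{Y'}\big[\mathsf C_{c/Y'}(Y)\big]\ge(\mathbf EY^{1/J})^J$.*

*(b) If $\mathbf EU=0$ and the numbers $\zeta$ and $\xi\ge0$ satisfy $|\zeta|\le\xi\sigma$, then $\mathsf C_c(e^\zeta Y)\ge1-250\xi$.*

*Proof.* Both sides of (a) scale linearly with $Y$, so assume $\mathbf EU=0$. The case $\sigma=0$ is trivial. Write $p=1/J$.

*Part (a) when $\sigma>250$.* Let $a=\mathbf E\min(Y,Y')$. By (3), the left side is at least $a/2$. For every $y>0$ we have $a\ge y\Pr[Y\ge y]^2$. Taking $y=e^{\sigma/8}$ and using Fact 2.1 gives $a\ge e^{28}$.

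Now bound $\Pr[Y>y]$ by $1$ on $(0,1]$, by $1-1/e$ on $(1,a]$, and by $\sqrt{a/y}$ on $(a,\infty)$. For $p\le1/28$,

$$\mathbf EY^p=\int_0^\infty py^{p-1}\Pr[Y>y]\,dy\le a^p\Big(1-\frac{1-a^{-p}}e+4p\Big)\le a^p(1-p).$$

The last step uses $1-a^{-p}\ge1-e^{-28p}\ge14p$. Hence $(\mathbf EY^p)^{1/p}\le a/e<a/2$.

*Part (a) when $\sigma\le250$.* Let $V=\min(U,300)$, $X=e^V$ and $B=e^{300}$. Since $(u-300)_+\le u^2/1200$, Fact 2.1 gives

$$\mathbf EX\ge1+\mathbf EV+\tfrac12\mathbf EV_+^2\ge1-\frac{\sigma^2}{1200}+\frac{0.24\,\sigma^2}{128}\ge1+\frac{\sigma^2}{1000}.$$

The variable $X\in[0,B]$ is a $B$-Lipschitz function of $U$, so $\mathrm{Var}\,X\le B^2\sigma^2$. Let $\beta_0=1/(2000B^2)$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$\mathsf C_\beta(Y)\ge\mathsf C_\beta(X)\ge\mathbf EX-\beta\,\mathrm{Var}\,X\ge1+\frac{\sigma^2}{2000}\qquad\text{for all }\beta\le\beta_0.\tag{4}$$

Set $c=\beta_0e^{-400}$. By Chebyshev's inequality, $c/Y'\le\beta_0$ except with probability $\sigma^2/400^2$. The left side of (a) is therefore at least

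$$\Big(1-\frac{\sigma^2}{400^2}\Big)\Big(1+\frac{\sigma^2}{2000}\Big)\ge1+\frac{\sigma^2}{4000}.$$

For $p\le1/500$, the tail bound in Fact 2.1 gives

$$\mathbf Ee^{pU}\le1+p^2\,\mathbf E[U^2e^{p|U|}]\le1+C_0p^2\sigma^2$$

with $C_0$ absolute. So the right side of (a) is at most $e^{C_0p\sigma^2}$. Since $\sigma\le250$, this is at most $1+\sigma^2/4000$ when $J$ is a large enough constant.

*Part (b).* We may assume $\xi<1/250$. If $\sigma\le250$, then by monotonicity it suffices to treat $\zeta=-250\xi$. In that case (4) gives $\mathsf C_c(e^\zeta Y)=e^\zeta\mathsf C_{ce^\zeta}(Y)\ge e^\zeta\ge1-250\xi$. If $\sigma>250$, then $U+\zeta\ge30$ with probability at least $0.24$. So (3) gives $\mathsf C_c(e^\zeta Y)\ge0.12\min(e^{30},1/c)\ge1$. $\square$

### 3.3 CONVERGENCE ON A SUBLEVEL SET

---

**Algorithm 1** Minimizing $\Phi$ on $K=K_M$ with $N$ probes

1. Set $W_0=0$. For $t=1,\dots,N$:
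   - Let $\pi_t$ be the density on $K$ proportional to $\exp(-cW_{t-1}/t)$.
   - Draw $\theta_t\sim\pi_t$ and probe at $\theta_t$.
   - If the probe returns $x_t$, set $\phi_t(\theta)=f_\theta(x_t)/f_{\theta_t}(x_t)$. Otherwise set $\phi_t=0$.
   - Set $W_t=W_{t-1}+t\phi_t$.
2. Choose $t\in\{1,\dots,N\}$ with probability proportional to $t$. Return the average of $J$ fresh draws from $\pi_t$.

---

**Proposition 3.4** (Convergence). *The output $\hat\theta$ of Algorithm 1 satisfies*
$$\mathbf E\,\Phi(\hat\theta)-\min_K\Phi\le\frac{4(1+\log J)}{c}\cdot\frac kN.$$

*Proof.* Each $\phi_t$ is convex, so each $\pi_t$ is log-concave. Let $\tilde\pi_t$ be the law of the average of $J$ independent draws from $\pi_t$. Put $\Phi^\circ=\min_K\Phi$, $\Delta=\Phi-\Phi^\circ$ and $d_t=\mathbf E_{\tilde\pi_t}\Delta$. Write $\mathbf E_t$ for expectation conditional on the first $t-1$ rounds.

*Step 1: progress in one round.* The probe returns $x$ with density $wf_{\theta_t}$, so $\mathbf E_t\phi_t(\theta)=\Phi(\theta)$ for every $\theta$. Define

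$$h_t=-\frac1c\log\mathbf E_{\theta\sim\pi_t}e^{-c\phi_t(\theta)}\ge0.$$

For fixed $x$, let $Y_x=f_\theta(x)$ with $\theta\sim\pi_t$. Its logarithm is affine in $\theta$, and hence is bounded and log-concave. The variable $Y'_x=f_{\theta_t}(x)$ is an independent copy of $Y_x$. By Fubini's theorem and Lemma 3.3(a),

$$\mathbf E_th_t=\int w\,\mathbf E_{Y_x'}\big[\mathsf C_{c/Y'_x}(Y_x)\big]d\nu\ \ge\int w\,(\mathbf EY_x^{1/J})^Jd\nu=\mathbf E_{\tilde\pi_t}\Phi=\Phi^\circ+d_t.\tag{5}$$

Here we used that $f_\theta(x)$, evaluated at an average of $J$ parameters, is the geometric mean of its $J$ values.

*Step 2: a potential.* Let $\Psi_0=0$ and

$$\Psi_t=-\frac tc\log\int_Ke^{-cW_t/t}=\min_\pi\Big\{\mathbf E_\pi W_t-\frac tcH(\pi)\Big\}.$$

Since $cW_t/t=cW_{t-1}/t+c\phi_t$,

$$\Psi_t=th_t+\mathbf E_{\pi_t}W_{t-1}-\frac tcH(\pi_t)\ge th_t+\Psi_{t-1}-\frac1cH(\pi_t).$$

Summing over $t$ gives

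$$\sum_tth_t\le\Psi_N+\frac1c\sum_tH(\pi_t).\tag{6}$$

*Step 3: the entropies cancel.* Let $\Gamma(a)=\log\int_Ke^{-a\Delta}$ and $a_*=c(N+1)/2$. Conditioning on all but one of the $J$ draws shows that $H(\tilde\pi_t)\ge H(\pi_t)-k\log J$. The variational principle gives $H(\tilde\pi_t)\le\frac{ct}2d_t+\Gamma(ct/2)$. Together with Observation 2.2, these yield

$$H(\pi_t)\le\frac{ct}2d_t+\Gamma(a_*)+k\log\frac{J(N+1)}t.\tag{7}$$

Next, bound $\Psi_N$ using the nonrandom density $\pi^\circ\propto e^{-a_*\Delta}$. Since the $\phi_t$ are unbiased,

$$\mathbf E\Psi_N\le\frac{N(N+1)}2\mathbf E_{\pi^\circ}\Phi-\frac NcH(\pi^\circ)=\frac{N(N+1)}2\Phi^\circ-\frac Nc\Gamma(a_*).\tag{8}$$

Substitute (7) into (6), take expectations, and apply (5) and (8). The terms in $\Phi^\circ$ and $\Gamma(a_*)$ cancel, leaving

$$\frac12\sum_tt\,\mathbf Ed_t\le\frac kc\Big(N\log J+\log\frac{(N+1)^N}{N!}\Big)\le\frac{kN}c(1+\log J).$$

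The last step uses $(N+1)^N/N!=\prod_{t\le N}(1+1/t)^t\le e^N$. The claim follows because $\mathbf E\Delta(\hat\theta)=\frac2{N(N+1)}\sum_tt\,\mathbf Ed_t$. $\square$

By Markov's inequality, $O(k/(a\delta))$ probes give additive error $a$ with probability at least $1-\delta$.

### 3.4 CHOOSING THE LEVEL: THE PROOF OF THEOREM 1.4

We count queries here. Appendix B bounds the running time.

**Part (a).** Take $w=\mathbb 1_S$ and let $v(M)=\min_{K_M}Z_S/M$. Then $v(M_0)\le1$ and $v(2M)\le v(M)/2$.

*A test.* Given $M$, $a$ and $\delta$, run Algorithm 1 to error $a/8$. Probe its output $O(1/(a\delta))$ times, and answer "large" if the fraction of successes exceeds $a/2$. Otherwise answer "small". The test costs $O(k/(a\delta))$ queries. By Chebyshev's inequality, with probability at least $1-\delta$ it answers "large" when $v(M)>a$ and "small" when $v(M)<a/8$.

*The search.* Let $j_*=\lceil\log_2(1/\alpha)\rceil$. For $j=1,\dots,j_*$, test $M_{j-1}$ with $a_j=2^{-j}$ and $\delta_j=\frac{\delta_0}4\,2^{-(j_*-j)/2}$. Set $M_j=2M_{j-1}$ if the answer is "large", and $M_j=M_{j-1}$ otherwise. Likely all the tests are correct. Their total cost is

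$$O\Big(k\sum_j2^j2^{(j_*-j)/2}\Big)=O(k/\alpha).$$

By induction, $v(M_j)\le a_j$: doubling the level at least halves $v$, and the answer "small" certifies the bound directly. Thus $M=M_{j_*}$ satisfies $v(M)\le\alpha$.

Fix any $\theta\in\Theta$ with $p_\theta(S)\ge\alpha$, so that $Z(\theta)\le Z_S(\theta)/\alpha$. We claim that

$$Mv(M)\le Z_S(\theta)\qquad\text{and}\qquad M\le32Z_S(\theta)/\alpha.\tag{9}$$

The first inequality is immediate if $\theta\in K_M$. Otherwise $Z_S(\theta)\ge\alpha Z(\theta)>\alpha M\ge Mv(M)$.

For the second, note that $M_0\le4Z(\theta)\le4Z_S(\theta)/\alpha$. Any level $M'>16Z_S(\theta)/\alpha$ has $\theta\in K_{M'}$, so $v(M')<\alpha/16<a_j/8$ for all $j\le j_*$. Such a level is never doubled, which proves (9).

Finally, run Algorithm 1 on $K_M$ to error $\alpha\epsilon/32$. This takes $O(k/(\alpha\epsilon))$ queries. By (9), likely

$$Z_S(\hat\theta)\le Mv(M)+M\alpha\epsilon/32\le(1+\epsilon)Z_S(\theta)$$

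for all such $\theta$. Taking logarithms proves (a).

**Part (b).** Let $P=Z_S+\mu Z$ and $w=(\mathbb 1_S+\mu)/2$, so that $\Phi=P/(2M)$. Now let $M_j=2^jM_0$ for $0\le j\le\lceil\log_2(8/\mu)\rceil$. With $O(k/(\mu\delta))$ queries and failure probability $\delta$, Algorithm 1 at level $M_j$ returns $\theta^{(j)}$ with

$$P(\theta^{(j)})\le\min_{K_{M_j}}P+\mu M_j/16.$$

Call $j$ *tight* if $Z(\theta^{(j)})\ge M_j/4$, and *slack* otherwise. The index $0$ is tight because $M_0\le4\min_\Theta Z$. The top index is slack because $P(\theta_0)\le M_0\le\mu M_j/8$ there, which gives $Z(\theta^{(j)})\le3M_j/16$.

Bisection therefore finds a tight $j$ with $j+1$ slack, using $s=O(\log\log(16/\mu))$ runs. Taking $\delta=\delta_0/s$ gives the stated query bound. Output $\hat\theta=\theta^{(j)}$, and write $M=M_j$ and $\theta'=\theta^{(j+1)}$.

Tightness gives $Z_S(\hat\theta)\le P(\hat\theta)-\mu M/4\le\min_{K_M}P$. Slackness gives $Z(\theta')<M/2$, so in particular $Z_S(\hat\theta)\le P(\theta')$.

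For $\theta\in\Theta\setminus K_M$, let $\gamma=M/Z(\theta)$. By convexity of $Z$, the point $(1-\gamma)\theta'+\gamma\theta$ lies in $K_{2M}$. Hence

$$P(\theta')\le(1-\gamma)P(\theta')+\gamma P(\theta)+\mu M/8,$$

that is, $P(\theta')\le P(\theta)+\mu Z(\theta)/8$. So for every $\theta\in\Theta$,

$$Z_S(\hat\theta)\le Z_S(\theta)+2\mu Z(\theta)=Z_S(\theta)\big(1+2\mu/p_\theta(S)\big).$$

Taking logarithms proves (b). $\square$

### 3.5 THE PROOF OF THEOREM 1.2

Let $\eta=\epsilon/8$ and form $\hat m$ as in Lemma 3.2. Since $p_{\theta^*}(S)\ge\alpha$, Theorem 1.4(a) with accuracy $\eta$ returns $\hat\theta$ with $\mathcal L_S(\hat\theta)\le\mathcal L_S(\theta^*)+\eta$. The two parts of Lemma 3.2 then give Corollary 1.5. Applying that corollary with fresh samples to the ball from Lemma 3.1, whose scale is $O(\kappa\ell)$, gives Theorem 1.2. $\square$

## A THE PROOF OF THEOREM 1.3

We choose a random set whose local density cancels the effect of $\theta$ on the samples. The learner must then recover $\theta$ from its queries.

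**The instances.** In (a), $T(x)=x$ and we let $\Theta_0$ be the unit ball. In (b), $\nu$ is uniform on $[0,1]$, and $T$ takes the values $\pm\sqrt k\,e_j$ on $2k$ intervals of equal length. The parameter set is $\Theta=\Theta_0=[-k^{-1/2},k^{-1/2}]^k$, which has scale $O(1)$.

In both cases let $s^2=12800\epsilon\le1/4$ and $\delta=s/\sqrt k$, and draw the true parameter $\theta$ uniformly from $\{\pm\delta\}^k$. Let $B=\{x:\|T(x)\|\le3\sqrt k\}$. By Markov's inequality, $p_\vartheta(B)\ge7/9$ for all $\vartheta\in\Theta_0$. Let $\tau(y)=\max(-1,\min(y,1))$, and define

$$g_\theta=5\alpha\,e^{-\tau(\theta^\top T)}\mathbb 1_B,\qquad a_\theta=\int p_\theta g_\theta\,d\nu,\qquad r_\theta=p_\theta g_\theta/a_\theta.$$

Then $g_\theta\le1/2$ and $a_\theta\ge1.4\alpha$.

Partition $B$ into finitely many small cells, refining the $2k$ intervals in case (b). On each cell, let $\bar g_\theta$ be the value of $g_\theta$ at a fixed point of that cell. Form $S$ by including each cell independently with probability $\bar g_\theta$. We let the mesh tend to zero with all other parameters fixed.

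For $i\le2$, Chebyshev's inequality shows that

$$\int_Se^{\vartheta^\top T}T^{\otimes i}d\nu\to\int g_\theta e^{\vartheta^\top T}T^{\otimes i}d\nu\quad\text{in probability}.\tag{10}$$

The convergence is uniform in $\vartheta\in\Theta_0$ by equicontinuity. In particular, $p_\theta(S)\ge\alpha$ with probability $1-o(1)$.

**A successful learner recovers most signs.** For $\vartheta\in\Theta_0$, consider the density proportional to $p_\vartheta g_\theta$. In (a), it is at most $10p_\vartheta$. Each one-dimensional marginal then has density at most $4$, and hence variance at least $1/192$. In (b), it is at least $e^{-3}$ times the uniform density, so $\mathbf{Cov}[T]\succeq e^{-3}I$.

By (10), with probability $1-o(1)$ the function $A_S(\vartheta)=\log\int_Se^{\vartheta^\top T}d\nu$ is $\frac1{200}$-strongly convex on $\Theta_0$. The quantity

$$-\log\big(1-d_H^2(p^S_\theta,p^S_\vartheta)\big)=\tfrac12A_S(\theta)+\tfrac12A_S(\vartheta)-A_S\big(\tfrac{\theta+\vartheta}2\big)$$

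is nondecreasing along rays from $\theta$. At distance $s/2$ it is at least $s^2/6400=2\epsilon$. So success implies $\|\hat\theta-\theta\|<s/2$, and then fewer than $k/4$ signs are wrong. The expected fraction of wrong signs is thus at most $0.325+o(1)$.

**An equivalent experiment.** In the *ideal* experiment, the samples $x_1,\dots,x_n$ are drawn independently from $r_\theta$. Their cells are placed in $S$, and all other cells are included independently as before.

With probability $1-o(1)$, the samples lie in distinct cells. On that event, the ratio of the real to the ideal joint density of $(S,x_1,\dots,x_n)$ is

$$\prod_{i=1}^n\frac{a_\theta\,\bar g_\theta(x_i)}{p_\theta(S)\,g_\theta(x_i)}.$$

Forcing $n$ cells into $S$ changes its mass by $o(1)$, so this ratio tends to $1$ in probability under the ideal law. The two experiments are therefore at total variation distance $o(1)$. Fix a mesh for which the expected fraction of wrong signs in the ideal experiment is at most $1/3$.

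**The information bound.** Let $P_\theta$ be the law of the ideal transcript, and let $\theta^j$ be $\theta$ with sign $j$ flipped.

The answer to a query is already determined unless the query lies in a new cell of $B$. For a new cell with fixed point $x$, the inequality $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$ bounds the divergence between the answers under $\theta$ and $\theta^j$ by $O(\alpha\delta^2T_j(x)^2)$. Since $\|T(x)\|^2\le9k$, the average over $j$ is $O(\alpha\delta^2)$.

In (b), $|\theta^\top T|\le1$, so $r_\theta$ is uniform and the samples contribute nothing. In (a), $r_{\theta^j}\propto r_\theta e^\psi$, where $|\psi|\le2\delta|x_j|$ and $\psi$ vanishes outside

$$E=\{x:\max(|\theta^\top x|,|(\theta^j)^\top x|)>1\}.$$

We have $p_\theta(E)\le4e^{-1/(4s^2)}$ and $r_\theta\le10p_\theta$. By Cauchy–Schwarz,

$$\mathrm{KL}(r_\theta\|r_{\theta^j})\le\mathbf E_{r_\theta}[e^\psi-1-\psi]\le10\,\mathbf E_{p_\theta}[\psi^2e^{|\psi|}]=O\big(\delta^2e^{-1/(8s^2)}\big).$$

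By the chain rule, the average $\overline{\mathrm{KL}}$ of $\mathrm{KL}(P_\theta\|P_{\theta^j})$ over $\theta$ and $j$ satisfies

$$\overline{\mathrm{KL}}=O\Big(\frac\epsilon k\big(\alpha Q+ne^{-1/(8s^2)}\big)\Big),$$

where the term in $n$ is absent in case (b). By Assouad's argument and Pinsker's inequality, the expected fraction of wrong signs is at least $\frac12\big(1-\sqrt{\overline{\mathrm{KL}}/2}\big)$. Hence $\overline{\mathrm{KL}}\ge2/9$, which proves both parts. $\square$

## B RUNNING TIME

Suppose $\Theta$ is given by a membership oracle and lies between known concentric balls of radii $r$ and $R$. Let $G$ bound $\|\hat m\|+\mathbf E_{p_\theta}\|T\|$ on $\Theta$, and put $\mathsf s=\log(R/r)+\log(2+RG)$. We show that the running time in Theorem 1.4 is polynomial in $k$, $\mathsf s$ and the total number $N$ of oracle calls. The same argument covers Appendix C, with an additional polynomial dependence on $\ell$.

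For Theorems 1.2 and 1.6, translate $T$ by $\nabla A(z)$, with $z$ as in Lemma 3.1. Then $\mathbf E_{p_\theta}\|T\|\le\sqrt{kL}+LR$ on $\Theta$, and likely $\mathsf s=O(\log(2k\kappa\ell))$.

**Fact B.1** (Grötschel et al., 1988; Lovász & Vempala, 2006). *Let $K\subset\mathbb R^k$ be a convex body with a membership oracle, lying between known concentric balls of radii $r$ and $R$. Let $V$ be convex and $L'$-Lipschitz on $K$, with an evaluation oracle. In time $\mathrm{poly}(k,1/\delta,\log(R/r),\log(2+L'R))$, one can minimize $V$ to additive error $\delta$, and can sample within total variation distance $\delta$ of the density proportional to $e^{-V}\mathbb 1_K$.*

Since $\mathcal L$ is $G$-Lipschitz, Fact B.1 finds $\theta_0$. Every sublevel set $K$ that we use contains the copy of $\Theta$ shrunk about $\theta_0$ by the factor $1/(1+4RG)$. It therefore contains a known ball $B(z',r')$ with $r'=r/(1+4RG)$.

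Every density that we sample from has a potential of the form

$$V(\theta)=\sum_ic_ie^{(\theta-\theta_i)^\top g_i},\qquad c_i\in[0,1].$$

Thus $\|\nabla V\|\le gV$, where $g=\max_i\|g_i\|$. Restrict $K$ to $\{V\le\tau\}$, where $\tau=3V(z')+2k+2\log(1/\delta)$. By Observation 2.2, this removes mass at most $2^ke^{-(\tau-\min V)/2}\le\delta$. The restricted body contains $B(z',\min(r',1/g))$, and $V$ is $g\tau$-Lipschitz on it.

In Algorithm 1, $\mathbf E\phi_i(z')\le1$ and $\mathbf E\|g_i\|\le G$. In Appendix C, the corresponding bounds are $e^{O(\ell)}$ and $O(G/\alpha)$. By Markov's inequality, $\log(2+V(z'))$ and $\log(2+Rg)$ are likely $O(\mathsf s+\log N)$ throughout the run, with an extra term $O(\ell)$ in Appendix C.

Fact B.1 therefore implements every draw in polynomial time. Take $\delta$ to be $\delta_0$ divided by twice the number of draws. The implementation can then be coupled with the exact algorithm so that they likely agree.

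## C THE PROOF OF THEOREM 1.6

Obtain $\Theta$ from Lemma 3.1. Let $\eta=\epsilon/8$, $\mu=\eta/(3\ell)$ and $F=\mathcal L_S+\mu\mathcal L$. The sample bound of Theorem 1.2 suffices for Lemma 3.2(b) with accuracy $\eta$, and for Lemma 3.2(a) with accuracy $\mu/2$. We condition on both conclusions. Then, on $\Theta$,

$$\mathcal L\ge\mathcal L_S\ge\mathcal L_S(\theta^*)-\mu\ge\mathcal L(\theta^*)-\ell.\tag{11}$$

Let $K(j)=\{\theta\in\Theta:\mathcal L(\theta)\le\mathcal L(\theta_0)+j\}$ and $j^*=\mathcal L(\theta^*)-\mathcal L(\theta_0)\in[-1,\ell]$. Call an integer $j\ge1$ *safe* if $j\le j^*+4$. For safe $j$, (11) shows that every $\theta\in K(j)$ has

$$p_\theta(S)=e^{\mathcal L_S(\theta)-\mathcal L(\theta)}\ge e^{-\ell-4}=e^{-5}\alpha.$$

It also shows that $F$ varies by at most $B=2\ell+8$ on $K(j)$.

### C.1 OPTIMIZING ON A SAFE SUBLEVEL SET

**Lemma C.1.** *For safe $j$, $O\big(\frac k\mu\log\frac\ell\mu\big)$ oracle calls likely yield $\theta'\in K(j)$ with $F(\theta')\le\min_{K(j)}F+\mu$.*

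*Proof.* Write $K=K(j)$. For $t=1,\dots,N$, let $\pi_t\propto\exp(-c\sum_{i<t}\phi_i)$ on $K$, and let $\theta_t$ be the average of $I$ independent draws from $\pi_t$. Draw $x_t\sim p^S_{\theta_t}$ and set

$$g_t=T(x_t)-\hat m+\mu\nabla\mathcal L(\theta_t),\qquad\phi_t(\theta)=e^{(\theta-\theta_t)^\top g_t}.$$

By convexity of $\mathcal L$,

$$\mathbf E_{x_t}\phi_t(\theta)=\frac{Z_S(\theta)}{Z_S(\theta_t)}\,e^{\mu(\theta-\theta_t)^\top\nabla\mathcal L(\theta_t)}\le e^{F(\theta)-F(\theta_t)}.$$

Let $\bar\theta_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$, and let $\xi_t=\|\Sigma_t^{-1/2}(\theta_t-\bar\theta_t)\|$. Then $\mathbf E\xi_t\le\sqrt{k/I}$. Lemma 3.3(b), applied with $U=(\theta-\bar\theta_t)^\top g_t$ and $\zeta=(\bar\theta_t-\theta_t)^\top g_t$, gives

$$h_t:=-\frac1c\log\mathbf E_{\pi_t}e^{-c\phi_t}\ge1-250\xi_t.$$

Let $\pi^\circ$ be uniform on the copy of $K$ shrunk by a factor $\gamma$ about a minimizer of $F$. On its support, $F\le\min_KF+\gamma B$. Telescoping and Jensen's inequality give

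$$\sum_th_t=-\frac1c\log\Big(\frac1{\mathrm{vol}\,K}\int_Ke^{-c\sum_t\phi_t}\Big)\le\frac kc\log\frac1\gamma+\sum_t\mathbf E_{\pi^\circ}\phi_t.$$

Put $d_t=F(\theta_t)-\min_KF$ and take expectations. This gives

$$\frac1N\sum_t\mathbf E[1-e^{-d_t}]\le250\sqrt{k/I}+(e^{\gamma B}-1)+\frac{k\log(1/\gamma)}{cN}.$$

Suitable choices $I=O(k/\mu^2)$, $\gamma=\Omega(\mu/B)$ and $N=O(\frac k\mu\log\frac\ell\mu)$ make the right side at most $\delta_0\mu/2$. By Markov's inequality, a uniformly random iterate likely has $d_t\le\mu$. $\square$

### C.2 RAISING THE LEVEL

Start at $j=1$. At each level, run the procedure of Lemma C.1 an odd number $O(\log2\ell)$ of times. A run with output $\theta'$ votes to *stop* if $\mathcal L(\theta')\le\mathcal L(\theta_0)+j-1$. If most runs vote to stop, run the procedure once more and return its output $\hat\theta$. Otherwise increase $j$ by one.

Call a run *good* if it meets the guarantee of Lemma C.1. By a Chernoff bound, it is likely that most runs are good at every safe level visited. It is also likely that the final run is good.

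*Only safe levels are visited.* If $j\ge j^*+3$, then $\theta^*\in K(j)$, so a good run has $F(\theta')\le F(\theta^*)+\mu$. By (11), $\mathcal L(\theta')\le\mathcal L(\theta^*)+2$, and the run votes to stop. Hence the algorithm never passes $j^*+4$. It visits $O(\ell)$ levels, which gives the stated number of calls.

*The output is accurate.* At the last level, some good run $\theta'$ votes to stop. By (11) and convexity of $\mathcal L$, the point $\theta'+(\theta^*-\theta')/\ell$ lies in $K(j)$. Convexity of $F$ then gives

$$F(\theta')\le F(\theta')+\frac{F(\theta^*)-F(\theta')}\ell+\mu,$$

so $F(\theta')\le F(\theta^*)+\ell\mu$. The final run has $F(\hat\theta)\le F(\theta')+\mu$. Using (11) once more,

$$\mathcal L_S(\hat\theta)\le\mathcal L_S(\theta^*)+(2\ell+1)\mu\le\mathcal L_S(\theta^*)+\eta.$$

Lemma 3.2(b) now gives $\mathrm{KL}(p^S_{\theta^*}\|p^S_{\hat\theta})\le\epsilon$, and Appendix B gives the running time. $\square$
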